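\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hw}{\widehat w}

\title{Signed Averages of Misspecified Support Vector Machines Attain the Information Bound in Gaussian Single-Index Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimality theorems for averaged support vector machines (SVMs) compare the chosen weights with the best weights for the same candidates. They do not say how good the best weights are. We show that averaging can be optimal in an absolute sense. The setting is a symmetric two-class problem without intercept. It has one informative direction, independent Gaussian noise in all other directions, an unknown smooth sub-Gaussian margin distribution, and dimension $n^\kappa\le p=o(n)$ for some $\kappa>0$. We fit SVMs with several ridge penalties to random half-dimensional subspaces of the sphered covariates, so that every candidate is inconsistent. We combine them with signed weights chosen by $J$-fold cross-validation of the hinge loss, with $J$ fixed. The excess error rate of the result attains the Cram\'er--Rao bound with its exact constant. No linear classifier improves this constant locally uniformly, even if the margin distribution is known. One procedure is therefore efficient at once for Gaussian discriminant analysis and for probit and logistic regression with Gaussian covariates. Subsets of the original covariates suffice if these are isotropic, the signal is dense and $\kappa>1/3$. In the probit and logistic models the bound is missed if the weights are kept nonnegative, or if only full-model SVMs are combined.
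\end{abstract}

\section{Introduction}

The linear support vector machine (SVM) classifies by the sign of a score fitted under the hinge loss. Which covariates should enter the score is rarely known. Instead of selecting them, Zou et al.\ (2021) proposed to fit an SVM to each of many covariate subsets and to average the fits, with weights chosen by $J$-fold cross-validation (CV). For candidates of dimension $O(n^\kappa)$ with $\kappa<1/5$, they showed that the hinge risk of the average, divided by the smallest hinge risk over the weight simplex, tends to one. Yuan et al.\ (2021) obtained a rate for such a ratio. Liu et al.\ (2026) treated smoothed hinge losses, and gave conditions under which the weights concentrate on correctly specified models.

These results leave open how accurate the averaged classifier is. Their benchmark is internal to the pool of candidates. It also contains the irreducible risk, so a consistent fit of the full model already has a ratio tending to one. Sharper comparisons of averaging with selection exist for least squares (Peng and Yang, 2022; Chen et al., 2023). Under squared loss, however, averaging over random feature subsets acts like ridge regression (LeJeune et al., 2020), and a random-feature ensemble does not beat one tuned model of the same total size (Ruben et al., 2024). For general convex losses, Loureiro et al.\ (2022) describe ensembles by fixed-point equations when $p$ is proportional to $n$. We know of no earlier result showing that an average of submodel classifiers attains the information bound for an unknown link.

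We prove such a result. It concerns symmetric two-class problems without intercept, with one informative direction, Gaussian noise in the other directions, and $n^\kappa\le p=o(n)$. This class contains the Gaussian discriminant and probit models from which Zou et al.\ (2021) simulate. We keep their idea of cross-validating the hinge loss, but use random submodels, a grid of penalties and signed weights.

Our main theorem says that the resulting classifier attains the Cram\'er--Rao bound for the excess error rate, without knowing or estimating the margin density. This holds even when every candidate discards half of the dimensions. For general covariance and signal, the submodels are formed after sphering and rotation. For isotropic covariates, a dense signal and $\kappa>1/3$, they can be subsets of the original covariates. We also find the exact limits for oracle selection and for nonnegative weights. In the probit and logistic models, efficiency within our pool requires both negative weights and misspecified candidates.

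The mechanism has two parts. First, the signal that a submodel omits acts as Gaussian noise in its margins. Averaging over submodels removes the bias in direction, but leaves the step-shaped score of the hinge loss convolved with this noise. Second, the penalty translates the smoothed step, and its translates span a dense subspace of $L^2$. CV then finds a combination close to the efficient score.

Several ingredients have precedents. Random subspace and projection ensembles were studied by Ho (1998) and Cannings and Samworth (2017). B\"uhlmann and Yu (2002) explained bagging as the smoothing of an indicator, and Wang et al.\ (2023) smooth the hinge loss directly. Our expansion of one SVM is a growing-dimension form of the Bahadur representation of Koo et al.\ (2008). Ando and Li (2014) dropped the constraint that the weights sum to one. Closest in spirit is the combination of quantile regressions to gain efficiency (Zou and Yuan, 2008; Zhao and Xiao, 2014), where each component is itself consistent. Efficient estimation of a binary index in fixed dimension, by estimating the link, is due to Klein and Spady (1993).

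Section 2 defines the method and Section 3 states the results. Section 4 works out examples and Section 5 discusses limitations. All proofs are in the Appendix.

\section{Model setup and estimation method}

\subsection{SVM and model averaging}

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)\in\mathbb R^p\times\{-1,1\}$. Put $z=yx$, and suppose that $\Sigma=\E xx\T$ is nonsingular. Write $\E_n$ for the sample mean, $\widehat\Sigma=\E_nxx\T$, and
\[
L(\beta)=\E(1-z\T\beta)_+,\qquad L_n(\beta)=\E_n(1-z\T\beta)_+,\qquad \ER(\beta)=\Pr(z\T\beta\le0).
\]
A candidate is specified by a subspace $V\subset\mathbb R^p$ and a penalty $\lambda\ge0$:
\begin{equation}\label{cand}
\hb(V,\lambda)=A\widehat\theta,\qquad
\widehat\theta\in\arg\min_{\theta\in V}\Big\{L_n(A\theta)+\frac\lambda2\|\theta\|^2\Big\}.
\end{equation}
Any measurable choice of minimiser is allowed. For a fraction $q\in[1/2,1]$, we consider two ways of choosing $A$ and drawing $V$.
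\begin{itemize}
\item \emph{Rotated scheme.} $A=\widehat\Sigma^{-1/2}$, and $V$ is a uniformly distributed subspace of dimension $\lceil qp\rceil$. That is, the covariates are sphered and randomly rotated, and a fraction $q$ of them is kept.
\item \emph{Original scheme.} $A=I_p$, and $V$ is spanned by coordinate vectors, each kept independently with probability $q$. This is the ordinary SVM on a covariate subset.
\end{itemize}

Fix $\Lambda>0$ and let $N=\lceil\log(n/p)\rceil$. Choose a set $\cQ$ of fractions and a set $\cK$ of groups, with
\[
\cQ\subset\cQ_{\rm all}=\Big\{\frac12+\frac i{2N}:i=0,\dots,N\Big\},\qquad
\cK=\cQ\times\Big\{\frac{\Lambda i}N:i=0,\dots,N\Big\}.
\]
For each $q\in\cQ$, draw $S_n$ independent subspaces $V_{q,s}$, independently of the data. For $k=(q,\lambda)\in\cK$ and $w\in\mathbb R^{\cK}$, define
\[
\bar\beta_k=\frac1{S_n}\sum_{s=1}^{S_n}\hb(V_{q,s},\lambda),\qquad
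\hb(w)=\sum_{k\in\cK}w_k\bar\beta_k .
\]

\subsection{Weight choice criterion}

Split the sample into $J$ folds $\mathcal A(1),\dots,\mathcal A(J)$ of equal size. Let $\hb^{[-j]}(w)$ be computed as above, including the sphering, from the data outside fold $j$. The criterion is
\[
\CV(w)=\frac1n\sum_{j=1}^J\sum_{i\in\mathcal A(j)}\big(1-z_i\T\hb^{[-j]}(w)\big)_+ .
\]
Let $\hw$ and $\hw_+$ minimise it over
\[
\cW=\{w:\|w\|_1\le N\}\qquad\text{and}\qquad\cW_+=\{w\in\cW:w\ge0\},
\]
respectively. Both problems are linear programmes. A new point $x$ is classified by the sign of $x\T\hb(\hw)$. Rescaling a nonzero $\hw_+$ to the simplex does not change its classifier.

\section{Theoretical justification}

\subsection{Notations and technical conditions}

The quantities $p$, $\Sigma$ and $\beta_0$ may depend on $n$.

\begin{condition}\label{c1}
The label $y$ is a fair coin independent of $z$. There is a vector $\beta_0$ with $\beta_0\T\Sigma\beta_0=1$ such that, with $m=z\T\beta_0$, the vector $z-m\Sigma\beta_0$ is centred Gaussian and independent of $m$.
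\end{condition}

\begin{condition}\label{c2}
The margin $m$ is sub-Gaussian, and its density $g$ does not depend on $n$. This density is positive and has a bounded continuous derivative, with $g'(0)>0$ and $g(t)>g(-t)$ for $t>0$. Moreover,
\[
\cI=\E\psi_*^2(m)<\infty,\qquad\text{where }\psi_*(t)=t+g'(t)/g(t).
\]
\end{condition}

\begin{condition}\label{c3}
For some $\kappa>0$, $n^\kappa\le p=o(n)$. Also $n/\sqrt p\le S_n\le n$, and $J\ge2$ is fixed.
\end{condition}

\begin{condition}[original scheme only]\label{c4}
$\Sigma=I_p$, $\kappa>1/3$, and $C_1^{-1}\le\sqrt p\,|\beta_{0j}|\le C_1$ for all $j$ and some constant $C_1$.
\end{condition}

Condition \ref{c1} is the structural assumption. It gives $\Pr(y=1\mid x)=g(t)/\{g(t)+g(-t)\}$ at $t=x\T\beta_0$. By Condition \ref{c2}, the Bayes rule is then the sign of $x\T\beta_0$. The density $g$ is unknown and need not belong to a parametric family. Condition \ref{c3} lets $p/n$ tend to zero arbitrarily slowly. For the rotated scheme, Condition \ref{c4} is void, and $\Sigma$ and $\beta_0$ are arbitrary.

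Put $u=\Sigma^{1/2}\beta_0$ and $z^\perp=\Sigma^{-1/2}z-mu$. Then $\E m^2=1$ and $z^\perp\sim N(0,I_p-uu\T)$. We measure accuracy by the normalised excess error rate
\[
\cE(\beta)=\frac{2n}{p\,g'(0)}\{\ER(\beta)-\ER(\beta_0)\}.
\]

For $q\in[1/4,1]$ and $\lambda\in[0,\Lambda]$, let $\rho=\sqrt q$, $\sigma=\sqrt{1-q}$ and $m_q=\rho m+\sigma\xi$, where $\xi\sim N(0,1)$ is independent of $m$. Let $c=c(q,\lambda)$ be the positive root of
\begin{equation}\label{root}
c\,\E\{m_q\one(m_q\le c)\}=\lambda .
\end{equation}
Put $b=1/c$, and let $\gamma$ be the density of $m_q$ at $c$. With $\chi=1$ for the rotated scheme and $\chi=0$ for the original scheme, define
\[
\phi(t)=\Pr(\rho t+\sigma\xi\le c),\qquad
\alpha=\E\{m\phi(m)\}+\rho\gamma,\qquad
\psi_{q,\lambda}(t)=\frac{\phi(t)-\chi\,t\,\E\{m\phi(m)\}}{\alpha}.
\]
Lemma \ref{pop} shows that these are well defined. Finally, let $c_0=c(1,0)$ and $b_0=1/c_0$.

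\subsection{Theoretical results}

\begin{lemma}\label{avg}
Under Conditions \ref{c1}--\ref{c4}, there are $\eta>0$ and nonrandom numbers $a_k=\sqrt q\,b(q,\lambda)+O(p^{-1/2})$ such that, with probability tending to one,
\[
\max_{k\in\cK}\Big\|\Sigma^{1/2}\bar\beta_k-a_k\Big\{u+\frac1n\sum_{i=1}^n\psi_k(m_i)z_i^\perp\Big\}\Big\|\le(p/n)^{(1+\eta)/2}.
\]
The same expansion, with the same $a_k$, holds for each of the $J$ training samples.
\end{lemma}

Each group average thus estimates the Bayes direction, with influence function $\psi_k(m)z^\perp$. For $q=1$ the function $\psi_k$ has a jump, and for $q<1$ it is smooth.

\begin{theorem}[Efficiency]\label{main}
Suppose that Conditions \ref{c1}--\ref{c4} hold and $1/2\in\cQ$. Then, in probability,
\[
\cE\{\hb(\hw)\}\to\frac1{\cI}
\qquad\text{and}\qquad
\frac np\Big[L\{\hb(\hw)\}-\min_\beta L(\beta)\Big]\to\frac{g(c_0)}{2c_0\,\cI}.
\]
\end{theorem}

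The choice $\cQ=\{1/2\}$ is allowed. In that case every candidate makes an angle of at least $\pi/4-o_p(1)$ with the Bayes direction, in sphered coordinates. The limit does not depend on $J$, because deleting a fold multiplies all the relevant variances by the same factor. The next result shows that $1/\cI$ is the best constant.

\begin{theorem}[Information bound]\label{lower}
Fix a density $g$ with unit second moment that satisfies Condition \ref{c2}. Let $\Sigma=I_p$, $p\to\infty$ and $p=o(n)$, and let $\Pr_{\beta_0}$ denote the law given by Condition \ref{c1}. For every $t<1/\cI$ there is $K<\infty$ such that, for all unit vectors $u_n$ and all estimators $\widetilde\beta$,
\[
\limsup_{n\to\infty}\ \inf_{\|\beta_0\|=1,\ \|\beta_0-u_n\|\le K\sqrt{p/n}}\ \Pr\nolimits_{\beta_0}\{\cE(\widetilde\beta)\le t\}<1 .
\]
The estimators may be randomised and may depend on $g$ and $u_n$.
\end{theorem}

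Theorem \ref{lower} is a standard application of the van Trees inequality. For the rotated scheme, Theorem \ref{main} holds along every sequence $(\Sigma,\beta_0)$, so the bound is attained uniformly over these neighbourhoods.

We next describe what more restricted methods achieve. Put $\nu(q,\lambda)=\E\psi_{q,\lambda}^2(m)$ and
\[
\nu_{\rm sel}=\min_{0\le\lambda\le\Lambda}\nu(1,\lambda),\qquad
\nu_+=\inf\big\{\E\psi^2(m):\psi\in\mathrm{conv}(\psi_{q,\lambda}:\tfrac12\le q\le1,\ 0\le\lambda\le\Lambda)\big\}.
\]
Let $\cI_0$ be the squared norm of the projection of $\psi_*$, in $L^2(g)$, onto the functions that are affine on $(-\infty,c_0]$.

\begin{theorem}[Restricted methods]\label{restr}
Suppose that Conditions \ref{c1}--\ref{c4} hold and $\cQ=\cQ_{\rm all}$.
\begin{enumerate}
\item[(a)] The minimum of $\cE$ over all individual candidates tends to $\nu_{\rm sel}$ in probability. Under the original scheme, so does the minimum over all $2^p$ covariate subsets and all penalties on the grid.
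\item[(b)] $\cE\{\hb(\hw_+)\}\to\nu_+$ in probability, and $\nu_+<\nu_{\rm sel}$.
\item[(c)] The infimum of $\cE\{\hb(w)\}$ over all real $w$ supported on the groups with $q=1$ is at least $1/\cI_0-o_p(1)$.
\end{enumerate}
\end{theorem}

\section{Examples}

\emph{Gaussian discriminant analysis.} Let the classes be equally likely and $x\mid y\sim N(y\mu,\Sigma_w)$, with $\mu\T\Sigma_w^{-1}\mu=\delta^2>0$ fixed. Conditions \ref{c1} and \ref{c2} hold with $\beta_0\propto\Sigma_w^{-1}\mu$ and $m$ distributed as $(\delta+\xi)/\sqrt{1+\delta^2}$. Here $\cI=\delta^2$. With $\Phi$ the standard normal distribution function, Theorem \ref{main} gives
\[
\ER\{\hb(\hw)\}-\Phi(-\delta)=\frac{(1+\delta^2)\Phi'(\delta)}{2\delta}\,\frac pn\,\{1+o_p(1)\}.
\]
This is the classical coefficient of $p/n$ for Fisher's linear discriminant (Efron, 1975).

\emph{Binary regression.} Let $x\sim N(0,\Sigma)$ and $\Pr(y=1\mid x)=F(x\T\beta_0)$, where $F(-t)=1-F(t)$. Condition \ref{c1} holds, with $g=2\Phi'F$ and $\psi_*=F'/F$. So $\cI$ is the Fisher information, per direction orthogonal to the index, of the model with known link. Condition \ref{c2} holds for the probit link $\Phi(\tau t)$, the logistic link $(1+e^{-\tau t})^{-1}$ and the noisy-label link $1/4+\Phi(\tau t)/2$, for every $\tau>0$.

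\begin{corollary}\label{cor}
For the probit and logistic links, with any $\tau>0$ and either scheme,
\[
1/\cI<\nu_+<\nu_{\rm sel}\qquad\text{and}\qquad 1/\cI<1/\cI_0 .
\]
For the noisy-label link, $\nu_{\rm sel}\ge1/16$ for all $\tau$, whereas $1/\cI\to0$ as $\tau\to\infty$.
\end{corollary}

In the first two models, a combination of inconsistent SVMs is therefore efficient, while no combination of the full-model SVMs is. The third model shows that no universal constant bounds the gain over oracle selection.

\section{Concluding remarks}

Under Conditions \ref{c1}--\ref{c4}, omitting covariates supplies score functions that the hinge loss lacks, and cross-validation assembles the efficient score from them. Misspecified candidates are useful even when the correct model is known.

The results are asymptotic, and we make no finite-sample claim. Approximating $\psi_*$ closely may need large weights of both signs, so convergence may be slow. The proofs use Gaussian noise directions and the symmetry between the classes. They do not cover unequal class proportions, data-driven screening, or $p/n$ tending to a positive limit.

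\appendix
\section{Appendix}

\subsection{Preliminaries}

Put $\eps=\sqrt{p/n}$. The constants $C$ and $\eta>0$ depend only on $g,\Lambda,J,\kappa,C_1$ and may change from line to line. We write $r=o_*(\delta_n)$ if, for some $\eta>0$, $\|r\|\le\delta_n\eps^\eta$ with probability tending to one, simultaneously for all candidates or weights under discussion. This notation absorbs powers of $N$. Since $\eps\ge n^{-1/2}$ and $p\ge n^\kappa$, we also have $p^{-a}\log n=o_*(1)$ for every $a>0$. The inner product and norm of $L^2(g)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_g$.

We may take $\Sigma=I_p$. For the original scheme this is assumed. For the rotated scheme, let $\widetilde\Sigma=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$. Then $\Sigma^{1/2}\widehat\Sigma^{-1/2}=\widetilde\Sigma^{-1/2}O$ for an orthogonal matrix $O$ depending on the data. Hence $\Sigma^{1/2}\hb(V,\lambda)$ is a candidate computed from the covariates $\Sigma^{-1/2}x_i$ and the subspace $OV$. Given the data, the subspaces $OV_{q,s}$ are again independent and uniform. We apply this reduction separately to the full sample and to each training sample.

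Thus $z=mu+z^\perp$ is sub-Gaussian with $\E zz\T=I_p$. We use the following bound (Vershynin, 2012, Theorem 5.39). If a matrix has $l$ independent rows distributed as $z$, then with probability at least $1-2e^{-t^2/C}$ its singular values satisfy
\begin{equation}\label{sv}
\sqrt l-C\sqrt p-t\le s_{\min}\le s_{\max}\le\sqrt l+C\sqrt p+t .
\end{equation}
In particular, with probability tending to one, $\Delta=A-I_p$ satisfies
\begin{equation}\label{Delta}
\|\Delta\|\le C\eps,\qquad\|\Delta+\chi(\widehat\Sigma-I_p)/2\|\le C\eps^2 .
\end{equation}
We also use the symmetrisation, contraction and Vapnik--Chervonenkis (VC) inequalities (van der Vaart and Wellner, 1996).

For a subspace $V$ with orthogonal projection $P$, put $q_V=\|Pu\|^2$. When a single subspace with $q_V\ge1/4$ is under discussion, $\rho,\sigma,b,c,\alpha,\gamma$ are evaluated at $(q_V,\lambda)$. We then put
\[
v=Pu/\rho=\rho u+\sigma e,\qquad\theta^*=bv,
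\]
where $e\perp u$ is a unit vector, and we let $\Pi$ be the projection onto $\mathrm{span}(u,v)$.

\begin{lemma}\label{pop}
The following hold for $q,q_V\in[1/4,1]$ and $\lambda\in[0,\Lambda]$.
\begin{enumerate}
\item[(i)] Equation \eqref{root} has a unique positive root, and $\alpha\rho=\gamma+\lambda b$. The quantities $b,c,\alpha,\gamma,\partial c/\partial\lambda$ lie in $[1/C,C]$. The quantities $b,c,\alpha,\gamma,\E\phi(m)$ are $C^1$ functions of $(\sigma,\lambda)$ that are even in $\sigma$, and $b$ is Lipschitz in $q$. The map $(q,\lambda)\mapsto\psi_{q,\lambda}$ is continuous in $L^2(g)$, and
\begin{equation}\label{norm}
\langle\psi_{q,\lambda},\psi_*\rangle=1,\qquad\E\{m\psi_*(m)\}=0 .
\end{equation}
\item[(ii)] For $C_0$ large, $\cB=\{\beta:u\T\beta\ge1/C_0,\ \|\beta\|\le C_0\}$ contains a ball of fixed radius about every $\theta^*$. On $\cB$, $\nabla^2L$ is $C$-Lipschitz in operator norm. Also $\nabla L(\theta^*)=\gamma v-\alpha u$. The matrix $H=\nabla^2L(\theta^*)$ has eigenvalues in $[1/C,C]$, and $H-c\gamma I_p=\Pi(H-c\gamma I_p)\Pi$.
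\item[(iii)] If $\beta\ne0$ makes an angle $\omega$ with $u$, then $\ER(\beta)-\ER(u)$ is a fixed continuous function of $\omega$. It is positive on $(0,\pi]$ and equals $g'(0)\omega^2/2+o(\omega^2)$ as $\omega\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $G$ be the distribution function of $m$, let $G_1(t)=\E(t-m)_+$, and put $\widetilde m=(c-\sigma\xi)/\rho$. Then
\[
M(c):=\E\{m_q\one(m_q\le c)\}=c\,\E G(\widetilde m)-\rho\,\E G_1(\widetilde m),\quad
\gamma=\E g(\widetilde m)/\rho,\quad\E\phi(m)=\E G(\widetilde m).
\]
On $(0,\infty)$, $M$ increases strictly from a negative value to $\rho\,\E m>0$. So the root is unique, and at the root $\partial(cM)/\partial c=\lambda b+c^2\gamma>0$.

Since $g$ and $g'$ are bounded and continuous, $M$ is $C^2$ in $(\sigma,c)$ for $|\sigma|<1$, and it is even in $\sigma$. By the implicit function theorem, $c$ is $C^2$ in $(\sigma,\lambda)$ and even in $\sigma$. It is therefore Lipschitz in $\sigma^2=1-q$. Gaussian integration by parts gives $\E\{\xi\one(m_q\le c)\}=-\sigma\gamma$, so
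\[
\lambda b=M(c)=\rho\,\E\{m\phi(m)\}-\sigma^2\gamma=\alpha\rho-\gamma .
\]
The remaining smoothness claims follow from these formulae, the bounds from compactness, and continuity in $L^2(g)$ from dominated convergence. Finally, $\int\phi g'=\E g(\widetilde m)=\rho\gamma$ and $\int tg'(t)\,dt=-1$. These give \eqref{norm}.

(ii) For $\beta\in\cB$, put $\widetilde m=(1-\beta\T z^\perp)/u\T\beta$ and $\widetilde z=\widetilde mu+z^\perp$. Then
\[
\nabla L(\beta)=-\E\int_{-\infty}^{\widetilde m}(tu+z^\perp)g(t)\,dt,\qquad
\nabla^2L(\beta)=\frac{\E\{g(\widetilde m)\widetilde z\widetilde z\T\}}{u\T\beta}.
\]
Unit linear forms in $\widetilde z$ have uniformly bounded moments, and $\nabla_\beta\widetilde m=-\widetilde z/u\T\beta$. Differentiating a quadratic form of $\nabla^2L$ once more proves the Lipschitz bound.

At $\theta^*$, take $\xi=e\T z$. Then $-\nabla L(\theta^*)=\E\{m\phi(m)\}u-\sigma\gamma e=\alpha u-\gamma v$. The matrix $H$ acts as $c\gamma$ on $\mathrm{span}(u,v)^\perp$. On $\mathrm{span}(u,e)$ it is $\E\{g(\widetilde m)(\widetilde m,\xi)\T(\widetilde m,\xi)\}/(b\rho)$. This matrix is continuous in $(\sigma,\lambda)$, and positive definite because $c>0$.

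(iii) We have $\ER(\beta)=\Pr(m\cos\omega+\xi\sin\omega\le0)$. Positivity holds because the Bayes rule is almost surely unique. For $\omega<\pi/2$ the probability is $\E G(-\xi\tan\omega)$, and a Taylor expansion finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{avg}}

Let $Z_n(\beta)=(\E_n-\E)\{z\one(z\T\beta\le1)\}$. The proof has four steps.

\medskip\noindent\emph{Step 1: equicontinuity.} We show that
\begin{equation}\label{equi}
\sup_{\beta\in\cB,\ \|h\|\le\sqrt\eps}\|Z_n(\beta+h)-Z_n(\beta)\|=o_*(\eps).
\end{equation}
Let $D(z)=\one\{z\T(\beta+h)\le1\}-\one(z\T\beta\le1)$. The density of $z\T\beta$ is uniformly bounded on $\cB$, so
\[
\Pr(D\ne0)\le\Pr(|1-z\T\beta|\le\eps^{1/4})+\Pr(|z\T h|\ge\eps^{1/4})\le C\eps^{1/4}.
\]
The sets $\{D\ne0\}$ form a class of VC dimension $O(p)$. Hence $\widehat\delta=\sup_D\E_n|D|$ satisfies $\E\widehat\delta\le C\eps^{1/4}$.

Define
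\[
Y=\max_{\emptyset\ne B\subset\{1,\dots,n\}}\ \sup_{\|t\|=1}\frac{\sum_{i\in B}(t\T z_i)^2}{p+|B|\{1+\log(n/|B|)\}} .
\]
There are at most $\exp[l\{1+\log(n/l)\}]$ sets of size $l$. So \eqref{sv} and a union bound show that $Y$ has an exponential tail, and $\E Y\le C$. Since $s\{1+\log(1/s)\}\le2\sqrt s$ on $(0,1]$, every $D$ and unit vector $t$ satisfy
\[
\sum_iD^2(z_i)(t\T z_i)^2\le Y(p+2n\widehat\delta^{1/2}).
\]
By Sauer's lemma there are at most $\exp(CpN)$ vectors $(D(z_i))_{i\le n}$. The unit sphere has a $1/2$-net of size at most $5^p$. Symmetrisation and the maximal inequality for finitely many Rademacher sums now bound the expected supremum in \eqref{equi} by
\[
\frac Cn\sqrt{pN}\;\E\{Y^{1/2}(p+2n\widehat\delta^{1/2})^{1/2}\}\le C\sqrt N\,\eps^{1+1/16}.
\]
Markov's inequality gives \eqref{equi}.

\medskip\noindent\emph{Step 2: one candidate.} This step is deterministic on the events \eqref{Delta} and \eqref{equi}. Consider any $(V,\lambda)$ for which
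\begin{equation}\label{good}
q_V\ge1/4,\qquad\|Z_n(\theta^*)\|\le C\eps,\qquad|v\T Z_n(\theta^*)|+\|\Pi\Delta\Pi\|=o_*(\eps).
\end{equation}
Along a segment in $V$ with direction $h$, the objective in \eqref{cand} is absolutely continuous. Its derivative is almost everywhere $h\T\Gamma(\theta)$, where
\[
\Gamma(\theta)=PA\{\nabla L(A\theta)-Z_n(A\theta)\}+\lambda\theta .
\]
Let $H_V=PHP+\lambda P$, with pseudo-inverse $H_V^+$, and set
\[
\widetilde\theta=\theta^*+H_V^+\{Z_n(\theta^*)-\Delta\nabla L(\theta^*)-H\Delta\theta^*\}.
\]
Then $\|\widetilde\theta-\theta^*\|\le C\eps$. By Lemma \ref{pop}, $P\nabla L(\theta^*)+\lambda\theta^*=(\gamma-\alpha\rho+\lambda b)v=0$. A Taylor expansion and \eqref{equi} therefore give
\[
\Gamma(\theta)=H_V(\theta-\widetilde\theta)+o_*(\eps)\qquad\text{for }\theta\in V,\ \|\theta-\widetilde\theta\|\le\eps .
\]
From $\widetilde\theta$ to $\widetilde\theta+h$, the objective thus increases by at least $\|h\|^2/C-\|h\|\eps^{1+\eta}$. This is positive when $\|h\|=2C\eps^{1+\eta}$. By convexity, every minimiser satisfies $\widehat\theta=\widetilde\theta+o_*(\eps)$.

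We have $P\Pi=vv\T$ and $c\gamma+\lambda=\alpha\rho/b$. So, by Lemma \ref{pop}(ii), $H_V^+$ equals $bP/(\alpha\rho)$ plus a bounded multiple of $vv\T$. By \eqref{good}, that multiple contributes $o_*(\eps)$, and $H\Delta\theta^*=\gamma\Delta v+o_*(\eps)$. Hence
\begin{equation}\label{one}
\hb(V,\lambda)=bv+\frac b{\alpha\rho}P\{Z_n(\theta^*)+\alpha\Delta u-2\gamma\Delta v\}+b\Delta v+o_*(\eps).
\end{equation}
By \eqref{Delta}, the right side is $bv+(\E_n-\E)F_V+o_*(\eps)$, where $F_V(z)=U_1Pz-U_2z$ and
\[
U_1=\frac b{\alpha\rho}\Big\{\one(z\T v\le c)+\chi\Big(\gamma z\T v-\frac{\alpha m}2\Big)\Big\},\qquad U_2=\frac{\chi b}2z\T v .
\]
We set $U_1=U_2=0$ if $q_V<1/4$.

All the sampled candidates satisfy \eqref{good} with probability tending to one. There are at most $n(N+1)^2$ of them, and their subspaces are independent of the data. Hoeffding's inequality for the original scheme, and concentration on the sphere for the rotated scheme, give
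\begin{equation}\label{qV}
\Pr(|q_V-q|>t)\le C\exp(-pt^2/C).
\end{equation}
Given $V$, the vector $Z_n(\theta^*)$ is a mean of independent centred sub-Gaussian vectors. Its norm exceeds $C\eps$ with probability at most $\exp(-p)$. By Bernstein's inequality, $|v\T Z_n(\theta^*)|+\|\Pi(\widehat\Sigma-I_p)\Pi\|$ exceeds $n^{-1/2}\log n=o_*(\eps)$ with probability at most $C\exp\{-(\log n)^2/C\}$. A union bound and \eqref{Delta} give \eqref{good}.

\medskip\noindent\emph{Step 3: averaging the leading term.} Fix $k=(q,\lambda)$, and let $\E_V$ denote expectation over $V$. For $q_V\ge1/4$ we have $bv=f(q_V)Pu$, where $f(s)=b(s,\lambda)/\sqrt s$. Extend $f$ as a constant below $1/4$. It is bounded and Lipschitz.

In the rotated scheme, $\E_V\{f(q_V)Pu\}$ is invariant under all orthogonal maps fixing $u$. It thus equals $a_ku$, with $a_k=\E_V\{q_Vf(q_V)\}$. In the original scheme its $j$th coordinate is
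\[
qu_j\E_V\{f(q_V)\mid P_{jj}=1\}=qu_j\{\E_Vf(q_V)+O(u_j^2)\}.
\]
It thus equals $a_ku$, with $a_k=q\E_Vf(q_V)$, up to a vector of norm $O(1/p)$. This error is $o_*(\eps)$ because $\kappa>1/3$.

In both schemes, \eqref{qV} gives $a_k=\sqrt q\,b(q,\lambda)+O(p^{-1/2})$, and $a_k$ does not depend on the size of the training sample. The average of $f(q_V)Pu$ over $S_n$ draws differs from its expectation by a vector of mean square at most $C/S_n\le C\eps^2p^{-1/2}$. By Markov's inequality and $|\cK|\le(N+1)^2$, the average is $a_ku+o_*(\eps)$ for all $k$ simultaneously.

\medskip\noindent\emph{Step 4: averaging the fluctuation.} From now on $\rho,\sigma,b,c,\alpha,\gamma$ refer to $(q,\lambda)$, except inside $U_1$ and $U_2$. We claim that
\begin{equation}\label{infl}
\E\|\E_VF_V(z)-\rho b\,\psi_k(m)z^\perp\|^2\le Cp^{1-\eta}.
\end{equation}
For $q=1$ this is immediate, since $F_V(z)=b\psi_k(m)z$. Let $q<1$, so that $\lceil qp\rceil<p$ for large $n$. We use the following elementary fact. If $X_0$ has a density bounded by $C$ and $t_0$ is a constant, then for any random $X$ and $t$,
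\begin{equation}\label{ind}
\E|\one(X\le t)-\one(X_0\le t_0)|\le C(\E|X-X_0|+\E|t-t_0|)^{1/2}.
\end{equation}

\emph{Rotated scheme.} Let $d=\lceil qp\rceil$. Given $v$, the matrix $P-vv\T$ projects onto a uniform $(d-1)$-dimensional subspace of $\mathrm{span}(u,v)^\perp$. Therefore
\[
\E(Pz\mid z,v)=vv\T z+\frac{d-1}{p-2}(z-\Pi z)=qz^\perp+r,\qquad\E\|r\|^4\le C .
\]
The variables $U_1$ and $U_2$ depend only on $(z,v)$ and have bounded moments. So $\E_VF_V(z)$ equals $z^\perp\E(qU_1-U_2\mid z)$, up to a vector of bounded mean square.

Represent $e$ as $\zeta/\|\zeta\|$, with $\zeta\sim N(0,I_p-uu\T)$ independent of $(z,q_V)$. Then $\xi=\zeta\T z^\perp/\|z^\perp\|$ is standard normal and independent of $z$, and $e\T z=\xi\|z^\perp\|/\|\zeta\|$. With \eqref{qV}, this shows that $z\T v$ is within $O(p^{-1/4})$ of $m_q=\rho m+\sigma\xi$ in $L^4$. By Lemma \ref{pop}(i) and \eqref{ind}, replacing $(q_V,z\T v)$ by $(q,m_q)$ changes $qU_1-U_2$ by $O(p^{-\eta})$ in $L^4$. After the replacement, the conditional mean given $z$ is
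\[
\frac{\rho b}\alpha\Big\{\phi(m)+\gamma\rho m-\frac{\alpha m}2\Big\}-\frac{\rho bm}2
=\frac{\rho b}\alpha\{\phi(m)-(\alpha-\rho\gamma)m\}=\rho b\,\psi_k(m).
\]
Since $\E\|z^\perp\|^4\le Cp^2$, the Cauchy--Schwarz inequality gives \eqref{infl}.

\emph{Original scheme.} The $j$th coordinate of $\E_VF_V(z)$ is $qz_j\E(U_1\mid z,P_{jj}=1)$. Setting $P_{jj}=1$ changes $z\T Pu$ by at most $|u_jz_j|$ and $q_V$ by at most $u_j^2$.

Given $z$, the variable $z\T Pu=\sum_lP_{ll}u_lz_l$ is a sum of independent terms. Its mean is $qm$ and its variance is $q(1-q)s^2$, where $s^2=\sum_lu_l^2z_l^2$. The $L^1$ Berry--Esseen theorem bounds its Wasserstein distance from the matching normal law by a constant times the sum of the third absolute central moments, divided by the variance (Chen et al., 2011). Here that bound is at most $C\max_l|u_lz_l|$, whose mean is $O(p^{-1/4})$. Writing $z=\zeta+(m-u\T\zeta)u$ with $\zeta\sim N(0,I_p)$ shows that $\E|s-1|=O(p^{-1/2})$.

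So $z\T Pu$, with $P_{jj}$ set to one, can be coupled within $L^1$ distance $O(p^{-1/4})$ to $\rho(\rho m+\sigma\xi)$, with $\xi$ independent of $z$. By \eqref{qV} and \eqref{ind}, the bounded variable
\[
\E(U_1\mid z,P_{jj}=1)-b\phi(m)/(\alpha\rho)
\]
is $O(p^{-\eta})$ in $L^4$, uniformly in $j$. Multiply by $qz_j$, sum the mean squares over $j$, and use $\E\|z-z^\perp\|^2=1$. This gives \eqref{infl}.

\emph{Conclusion.} Let $\bar F$ be the average of $F_V$ over the $S_n$ draws. Since $\E\|F_V\|^2\le Cp$, we obtain from \eqref{infl}
\[
\E\big\|(\E_n-\E)\{\bar F-\rho b\,\psi_k(m)z^\perp\}\big\|^2\le\frac Cn\Big(p^{1-\eta}+\frac p{S_n}\Big).
\]
Put $T_k=\E_n\{\psi_k(m)z^\perp\}$, which has mean zero and mean square at most $C\eps^2$. Markov's inequality gives $(\E_n-\E)\bar F=a_kT_k+o_*(\eps)$ for all $k$ simultaneously. Together with Steps 2 and 3, this proves the lemma. \qed

\subsection{Proof of Theorem \ref{main}}

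For $w\in\mathbb R^{\cK}$, put
\[
f_w=\sum_kw_ka_k\psi_k,\qquad a(w)=\sum_kw_ka_k=\langle f_w,\psi_*\rangle ,
\]
where the last equality is \eqref{norm}. Given $m_1,\dots,m_n$, the $p-1$ coordinates of $(T_k,T_l)$ in an orthonormal basis of $u^\perp$ are independent centred normal pairs, with cross-covariance $n^{-1}\E_n\{\psi_k(m)\psi_l(m)\}$. Chebyshev's inequality gives $\eps^{-2}T_k\T T_l=\langle\psi_k,\psi_l\rangle+o_*(1)$. Write $\beta^\perp=\beta-(u\T\beta)u$. By Lemma \ref{avg}, uniformly over $\|w\|_1\le N^2$,
\begin{equation}\label{gram}
u\T\hb(w)=a(w)+o_*(\eps),\qquad\|\hb(w)^\perp\|^2=\eps^2\{\|f_w\|_g^2+o_*(1)\}.
\end{equation}
The same holds for $\hb^{[-j]}(w)$, with $\eps^2$ multiplied by $J'=J/(J-1)$.

\begin{lemma}\label{cv}
Let $\cW'$ be $\cW$ or $\cW_+$, let $\widetilde w$ minimise $\CV$ over $\cW'$, and let $\nu>0$. Suppose that $\|f_w\|_g^2\ge\nu a(w)^2$ on $\cW'$. Suppose also that, for every $\delta>0$ and all large $n$, some nonrandom $w^\circ\in\cW'$ has $a(w^\circ)=b_0$ and $\|f_{w^\circ}\|_g^2\le b_0^2(\nu+\delta)$. Then, in probability,
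\[
\cE\{\hb(\widetilde w)\}\to\nu,\qquad\eps^{-2}[L\{\hb(\widetilde w)\}-\min L]\to\nu g(c_0)/(2c_0).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{pop} with $q=1$ and $\lambda=0$, the point $\beta^*=b_0u$ minimises $L$, and
\begin{equation}\label{taylor}
L(\beta^*+h)-L(\beta^*)=\tfrac12c_0g(c_0)\{c_0^2(u\T h)^2+\|h^\perp\|^2\}+O(\|h\|^3).
\end{equation}
Let $\mathcal U=\{w\in\cW':|a(w)-b_0|\le N\eps\}$. By \eqref{gram}, with probability tending to one, $h_j(w)=\hb^{[-j]}(w)-\beta^*$ has norm at most $CN\eps$ on $\mathcal U$.

Condition on the subspaces and on the data outside fold $j$. The vectors $h_j(w)$ then lie in a fixed space of dimension at most $|\cK|+1$. Over the ball of radius $CN\eps$ in this space, consider the mean of
\[
\{1-z\T(\beta^*+h)\}_+-(1-z\T\beta^*)_+
\]
over fold $j$. By symmetrisation and contraction, its largest deviation from its expectation has mean at most
\[
CN\eps\sqrt{(|\cK|+1)/n}\le CN^2\eps^2p^{-1/2}.
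\]
Combining this with \eqref{gram} and \eqref{taylor} gives, uniformly on $\mathcal U$,
\begin{equation}\label{cvexp}
\CV(w)=L_n(\beta^*)+\tfrac12c_0g(c_0)\big[c_0^2\{a(w)-b_0\}^2+J'\eps^2\|f_w\|_g^2\big]+o_*(\eps^2).
\end{equation}

If $\widetilde w\notin\mathcal U$, the segment from $w^\circ$ to $\widetilde w$ contains a point $w'$ with $|a(w')-b_0|=N\eps$. By convexity, $\CV(w')\le\CV(w^\circ)$. Since $N\to\infty$, \eqref{cvexp} rules this out with probability tending to one. So \eqref{cvexp} applies to $\widetilde w$, and
\[
c_0^2\eps^{-2}\{a(\widetilde w)-b_0\}^2+J'\|f_{\widetilde w}\|_g^2\le J'b_0^2(\nu+\delta)+o_p(1).
\]
In particular $a(\widetilde w)\to b_0$ in probability, so $\|f_{\widetilde w}\|_g^2\ge\nu b_0^2-o_p(1)$. As $\delta$ is arbitrary, $a(\widetilde w)=b_0+o_p(\eps)$ and $\|f_{\widetilde w}\|_g^2=\nu b_0^2+o_p(1)$. Now apply \eqref{gram}, Lemma \ref{pop}(iii) and \eqref{taylor}.
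\end{proof}

We check the hypotheses of Lemma \ref{cv} for $\cW'=\cW$ and $\nu=1/\cI$. The first is the Cauchy--Schwarz inequality $a(w)^2\le\cI\|f_w\|_g^2$.

For the second, take $q=1/2$, so that $\phi(t)=\Phi(\sqrt2c-t)$. As $\lambda$ runs over $[0,\Lambda]$, $c$ runs over an interval of positive length. Suppose that $f\in L^2(g)$ is orthogonal to all these functions $\phi$. The map
\[
s\mapsto\int\Phi(s-t)f(t)g(t)\,dt
\]
is real analytic and vanishes on an interval, so it vanishes everywhere. Its derivative is the convolution of $fg\in L^1(\mathbb R)$ with the normal density. Taking Fourier transforms gives $f=0$. Thus the functions $\phi$ span a dense subspace of $L^2(g)$.

The map $Qf(t)=f(t)-\chi t\,\E\{mf(m)\}$ is continuous on $L^2(g)$. It sends $\phi$ to $\alpha\psi_{1/2,\lambda}$, and it fixes $\psi_*$ by \eqref{norm}. Hence $\psi_*/\cI$, whose squared norm is $1/\cI$, is a limit of finite sums $\sum_it_i\psi_{1/2,\lambda_i}$. By \eqref{norm}, $\sum_it_i$ tends to one along these sums. After rescaling, we obtain a finite sum with $\sum_it_i=1$ and squared norm at most $1/\cI+\delta/2$.

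Move each $(1/2,\lambda_i)$ to the nearest grid point $k_i$, and give it the weight $w^\circ_{k_i}=b_0t_i/a_{k_i}$. Then $a(w^\circ)=b_0$. The norm $\|w^\circ\|_1$ is bounded, so $w^\circ\in\cW$ for large $n$. By continuity, $\|f_{w^\circ}\|_g^2\le b_0^2(1/\cI+\delta)$ for large $n$. Lemma \ref{cv} now gives the theorem. \qed

\subsection{Proof of Theorem \ref{lower}}

We may assume that $t>0$ and, after a rotation, that $u_n$ is the first coordinate vector. Put
\[
\beta_0(\vartheta)=\frac{(1,\vartheta\T)\T}{(1+\|\vartheta\|^2)^{1/2}},\qquad\vartheta\in\Theta=[-K/\sqrt n,K/\sqrt n]^{p-1}.
\]
These vectors lie within $K\eps$ of $u_n$. Relative to $N(0,I_p)$, the vector $z$ has density $g(z\T\beta_0)/\Phi'(z\T\beta_0)$, and $y$ carries no further information. The score for $\vartheta_j$ is $\psi_*(m)z\T\partial\beta_0/\partial\vartheta_j$. The derivative $\partial\beta_0/\partial\vartheta_j$ is orthogonal to $\beta_0$ and has norm at most one. So the score has mean zero and variance at most $\cI$.

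Give the $\vartheta_j$ independent priors proportional to $\cos^2\{\pi\sqrt n\,\vartheta_j/(2K)\}$, each with Fisher information $\pi^2n/K^2$. The van Trees inequality bounds the Bayes mean squared error below by the reciprocal of the sum of the mean sample information and the prior information (Gill and Levit, 1995). Applied to each coordinate with the others fixed, it gives, for every estimator $\widetilde\vartheta$,
\begin{equation}\label{vt}
\E\|\widetilde\vartheta-\vartheta\|^2\ge\frac{p-1}{n(\cI+\pi^2/K^2)} .
\end{equation}

Choose $K$ with $t<(\cI+\pi^2/K^2)^{-1}$. Let $\widetilde\vartheta$ be the projection of $(\widetilde\beta_2,\dots,\widetilde\beta_p)/\widetilde\beta_1$ onto $\Theta$, or zero if $\widetilde\beta_1\le0$. Always $\|\widetilde\vartheta-\vartheta\|^2\le4K^2\eps^2$. If $\cE(\widetilde\beta)\le t$, Lemma \ref{pop}(iii) bounds the squared angle between $\widetilde\beta$ and $\beta_0$ by $\{t+o(1)\}\eps^2$. Both directions are then within $O(\eps)$ of $u_n$, so $\|\widetilde\vartheta-\vartheta\|^2\le\{t+o(1)\}\eps^2$.

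If the infimum in the theorem tended to one along a subsequence, the left side of \eqref{vt} would be at most $\{t+o(1)\}\eps^2$ along it. This contradicts the choice of $K$. \qed

\subsection{Proof of Theorem \ref{restr}}

(a) By \eqref{gram} and Lemma \ref{pop}(iii), the candidates with $q=1$ have $\cE=\nu(1,\lambda)+o_p(1)$, uniformly in $\lambda$. Every nonzero vector in $V$ makes an angle $\omega$ with $u$ such that $\sin^2\omega\ge1-q_V$, and multiplication by $A$ changes angles by $O(\eps)$. By \eqref{qV}, with probability tending to one, all sampled candidates with $q<1$ have $1-q_V\ge1/(4N)$. For them, $\cE\to\infty$ uniformly. This proves the first claim.

Now take the original scheme and any coordinate subspace $V$. If $1-q_V>N\eps^2$, then again $\cE\to\infty$ uniformly. Otherwise $v$ and $\theta^*$ are within $C\sqrt N\eps$ of $u$ and $b(1,\lambda)u$, respectively. With $T=T_{(1,\lambda)}$, \eqref{equi} gives
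\[
Z_n(\theta^*)=Z_n\{b(1,\lambda)u\}+o_*(\eps)=\alpha(1,\lambda)T+o_*(\eps).
\]
Since $\Delta=0$ and $v\T T=(v-u)\T T$, \eqref{good} holds for all these subspaces simultaneously. Then \eqref{one} gives $\hb(V,\lambda)=b(v+PT)+o_*(\eps)$. Because $V\cap v^\perp\subset u^\perp$, its angle with $u$ satisfies $\sin\omega\ge\|PT\|-o_*(\eps)$.

By Condition \ref{c4}, $V$ omits at most $CN\eps^2p$ coordinates. Also $\E\|T\|_4^4\le Cp/n^2$. Hence
\[
\|T-PT\|^2\le(CN\eps^2p)^{1/2}\|T\|_4^2=o_*(\eps^2).
\]
So $\sin^2\omega\ge\eps^2\{\nu(1,\lambda)-o_*(1)\}$, which proves the second claim.

(b) For nonzero $w\ge0$, the function $f_w/a(w)$ is a convex combination of the $\psi_k$. Hence $\|f_w\|_g^2\ge\nu_+a(w)^2$. Moving a nearly optimal finite convex combination to the grid gives $w^\circ$, as in the proof of Theorem \ref{main}. Lemma \ref{cv} gives the limit $\nu_+$.

For the strict inequality, write
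\[
\alpha^2\nu(q,\lambda)=\E\phi(m)-\chi(\alpha-\rho\gamma)^2-\E[\phi(m)\{1-\phi(m)\}].
\]
By Lemma \ref{pop}(i), $\alpha$ and the first two terms are $C^1$ and even in $\sigma$. They therefore differ by $o(\sigma)$ from their values at $\sigma=0$. The last expectation equals
\[
\frac\sigma\rho\int\Phi(s)\Phi(-s)\,g\Big(\frac{c-\sigma s}\rho\Big)ds=\frac{\sigma g\{c(1,\lambda)\}}{\sqrt\pi}+o(\sigma).
\]
So, for each $\lambda$, $\nu(q,\lambda)<\nu(1,\lambda)$ when $q<1$ is close to one. Take the $\lambda$ that attains $\nu_{\rm sel}$.

(c) Here $f_w$ is a linear function plus a step function, with jumps of absolute size $|w_k|a_k/\alpha(1,\lambda)$ at the points $c(1,\lambda)\ge c_0$. It is affine on $(-\infty,c_0]$, so $|a(w)|\le\sqrt{\cI_0}\,\|f_w\|_g$.

For the same reason its slope is $O(\|f_w\|_g)$, and hence so is the norm of its step part. The jumps are at least $1/(CN)$ apart, in a compact interval on which $g$ is bounded below. Each level of the step part is therefore $O(\sqrt N\|f_w\|_g)$, and $\|w\|_1\le CN^{3/2}\|f_w\|_g$.

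The case $w=0$ is trivial, so by scale invariance we may take $\|f_w\|_g=1$. Then \eqref{gram} applies, and gives
\[
\|\hb(w)^\perp\|^2=\eps^2\{1+o_*(1)\},\qquad|u\T\hb(w)|\le\sqrt{\cI_0}+o_*(1).
\]
Lemma \ref{pop}(iii) completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

For the probit and logistic links, $\psi_*=F'/F$ is analytic and not affine. Hence $\cI_0<\cI$. The inequality $\nu_+<\nu_{\rm sel}$ was proved above.

By \eqref{norm}, every convex combination $\psi$ satisfies $\|\psi-\psi_*/\cI\|_g^2=\|\psi\|_g^2-1/\cI$. Suppose that $\nu_+=1/\cI$. By continuity and weak compactness, there is a probability measure $\mu$ on $[1/2,1]\times[0,\Lambda]$ such that $\psi_*/\cI=\int\psi_{q,\lambda}\,d\mu$. Thus, for some constant $s$,
\[
\psi_*(t)/\cI=\bar\phi(t)-st\quad\text{almost everywhere},\qquad\bar\phi=\int\alpha^{-1}\phi\,d\mu .
\]
Both $\psi_*$ and $\bar\phi$ vanish at $+\infty$, so $s=0$. For the probit link this is impossible, because $\psi_*$ is unbounded and $\bar\phi$ is bounded. For the logistic link, $\psi_*(t)<\psi_*(-\infty)/2$ for all $t>0$. But $c\ge1/C$ gives $\bar\phi(t)>\bar\phi(-\infty)/2$ for small $t>0$. So $\nu_+>1/\cI$ in both cases.

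For the noisy-label link, $\Pr(m<0)\ge1/4$ and $g\le1$. At $q=1$ we have $\E\{m\phi(m)\}=\lambda b\in[0,1]$. So $\alpha\le2$, and $\psi_{1,\lambda}(t)\ge1/2$ for $t<0$. This gives $\nu_{\rm sel}\ge1/16$. Finally,
\[
\cI=2\int\Phi'(t)\frac{F'(t)^2}{F(t)}\,dt\ge\frac{\tau^2}2\int\Phi'(t)\Phi'(\tau t)^2\,dt\to\infty
\]
as $\tau\to\infty$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 109.

B\"uhlmann, P. and Yu, B. (2002). Analyzing bagging. \emph{Ann. Statist.} 30.

Cannings, T. I. and Samworth, R. J. (2017). Random-projection ensemble classification. \emph{J. R. Statist. Soc. B} 79.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Chen, X., Klusowski, J. M. and Tan, Y. S. (2023). Error reduction from stacked regressions. arXiv:2309.09880.

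Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. \emph{J. Amer. Statist. Assoc.} 70.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Ho, T. K. (1998). The random subspace method for constructing decision forests. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 20.

Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. \emph{Econometrica} 61.

Koo, J.-Y., Lee, Y., Kim, Y. and Park, C. (2008). A Bahadur representation of the linear support vector machine. \emph{J. Mach. Learn. Res.} 9.

LeJeune, D., Javadi, H. and Baraniuk, R. (2020). The implicit regularization of ordinary least squares ensembles. \emph{AISTATS}.

Liu, J., Zhu, R., Fu, S., Zou, J. and Zou, G. (2026). Model averaging for density-convoluted support vector machines. arXiv:2612.14809.

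Loureiro, B., Gerbelot, C., Refinetti, M., Sicuro, G. and Krzakala, F. (2022). Fluctuations, bias, variance \& ensemble of learners: exact asymptotics for convex losses in high-dimension. arXiv:2201.13383.

Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. \emph{J. Econometrics} 229.

Ruben, B. S., Tong, W. L., Chaudhry, H. T. and Pehlevan, C. (2024). No free lunch from random feature ensembles: scaling laws and near-optimality conditions. arXiv:2412.05418.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.

Wang, B., Zhou, L., Gu, Y. and Zou, H. (2023). Density-convoluted support vector machines for high-dimensional classification. \emph{IEEE Trans. Inform. Theory} 69.

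Yuan, C., Ying, C., Yu, Z. and Fang, F. (2021). Optimal model averaging of support vector machines in diverging model spaces. arXiv:2112.12961.

Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. \emph{Econometric Theory} 30.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. \emph{Ann. Statist.} 36.

Zou, J., Yuan, C., Zhang, X., Zou, G. and Wan, A. T. K. (2021). Model averaging for support vector machine by cross-validation. arXiv:2112.14578.

\endgroup
\end{document}
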